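\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\bf Exact Convergence Conditions\\[5pt] for a Simple Adaptive Step-size Choice}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Konnov's adaptive step-size rule, which replaces line-search with a majorant sequence $\tau_l\to0$. For general non-smooth and non-convex problems, this rule was known to give one stationary limit point. We prove that, in each dimension $n\ge2$, it gives only stationary limit points on all admissible problems if and only if $\sum\tau_l<\infty$. The sufficiency part holds under weaker assumptions on the direction mapping than the original ones. We also find the exact condition for the gradient projection version. For $\nu$-H\"older gradients it reads $\sum\tau_l^{(1+\nu)/(1-\nu)}<\infty$, and for $n\ge3$ we obtain it for every modulus of continuity. The majorants need not be monotone. In addition, we prove convergence of the whole sequence under the {\L}ojasiewicz inequality and give a modification that requires neither summability nor coercivity.
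\end{abstract}

\section{Introduction}\label{sc:1}

An iterative method for a non-convex problem is usually expected to have only stationary limit points. Descent methods with Armijo line-search have this property for every continuously differentiable goal function, but they may evaluate the function many times per iteration. The divergent series rule avoids this cost. However, it ignores the behavior of the iterates, and its standard non-convex theory assumes a Lipschitz gradient; see \cite{BT00}.

Konnov \cite{Kon} proposed an intermediate rule. The step-size is bounded by the current element of a majorant sequence $\tau_l\to0$, and the index $l$ grows only when a descent test fails. The trial point is normally accepted even then, so the method is not monotone. The main theorem of \cite{Kon} covers locally Lipschitz goal functions and a general direction mapping. It states that \emph{some} limit point is stationary. The same conclusion for \emph{all} limit points is obtained there only if each stationary point is a global solution.

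Later results on methods without line-search give more at the price of more regularity. The analysis in \cite{MM20} relies on convexity. Thang and Hai \cite{TH22} reduce the step-size geometrically after each failed test and prove stationarity of all limit points for Lipschitz gradients. Yagishita and Ito \cite{YI25} study an auto-conditioned proximal gradient method. They prove stationarity of all limit points under a quadratic upper estimate, convergence of the whole sequence for Kurdyka--{\L}ojasiewicz problems with Lipschitz gradients, and a bound on the best residual for H\"older gradients. Kanzow, Kr\"uger and Lehmann \cite{KKL26} extend this rule to non-smooth functions, again under a global quadratic upper estimate. The last two papers also admit non-convex constraints, which we do not consider. On the negative side, R\'{\i}os-Zertuche \cite{RZ20} constructed a non-smooth function and specially chosen step-sizes for which the subgradient method has non-stationary limit points.

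In this paper we determine exactly which majorant sequences guarantee stationarity of all limit points. For the whole class of problems in \cite{Kon}, the condition is $\sum\tau_l<\infty$. No smoothness, quadratic estimate or Sard property is needed. In particular, the geometric rule used in the experiments of \cite{Kon} always has only stationary limit points. For the gradient projection version we obtain the exact condition in terms of the modulus of continuity of the gradient. Necessity is proved for each individual majorant sequence, monotone or not, by means of a coercive function on which the method cycles. We also allow set-valued direction mappings and remove the need to know the descent constant.

Section \ref{sc:2} collects the auxiliary facts. Section \ref{sc:3} describes the method and the structure of its limit set. Section \ref{sc:4} treats smooth and composite problems. Section \ref{sc:5} contains the counterexamples and the resulting criteria (Theorem \ref{thm:6}).

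\section{Basic Preliminaries}\label{sc:2}

We denote by $B(x,r)$ the closed Euclidean ball and by $e_1,\dots,e_n$ the coordinate vectors of $\R^n$. Let $f$ be Lipschitz near $x$. Its Clarke derivative and generalized gradient set satisfy
\[
f^{\uparrow}(x;d)=\limsup_{x'\to x,\ t\searrow0}\frac{f(x'+td)-f(x')}{t}
=\max_{g\in\partial^{\uparrow}f(x)}\langle g,d\rangle ;
\]
see \cite{Cla83}. By the Lipschitz property, if $x^j\to x$, $d^j\to d$ and $0<t_j\to0$, then
\begin{equation}\label{eq:clarke}
\limsup_{j\to\infty}\frac{f(x^j+t_jd^j)-f(x^j)}{t_j}\le f^{\uparrow}(x;d).
\end{equation}

We consider the problem of minimizing $f:\R^n\to\R$ over a set $D\subseteq\R^n$. Its optimal value and solution set are denoted by $f^*$ and $D^*$. The set of its \emph{stationary points} is
\[
D^0=\{x\in D:\ \exists g\in\partial^{\uparrow}f(x),\ \langle g,x'-x\rangle\ge0\ \ \forall x'\in D\}.
\]
We keep the first two assumptions of \cite{Kon}.

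\medskip
{\bf (A1)} {\em $D$ is a nonempty closed convex set, and $f$ is Lipschitz near each point of $D$.}

{\bf (A2)} {\em The level set $D_\gamma=\{x\in D: f(x)\le\gamma\}$ is bounded for some $\gamma>f^*$.}
\medskip

A \emph{modulus} is a bounded, continuous, concave and non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. For a modulus $\omega$ and $\lambda>0$ we set
\[
\psi(r)=r\omega(r),\qquad h(\lambda)=\max\{r\ge0:\ r\le\lambda\omega(r)\},\qquad E(\lambda)=\psi(h(\lambda)).
\]
The functions $h$ and $E$ are non-decreasing and tend to zero as $\lambda\to0$. Since $\omega(r)/r$ is non-increasing, we have
\begin{equation}\label{eq:h}
r\le\lambda\omega(r)\iff r\le h(\lambda).
\end{equation}
For instance, if $\omega(r)=\min\{r^\nu,1\}$ with $0<\nu<1$, then
\begin{equation}\label{eq:holder}
E(\lambda)=\lambda^{(1+\nu)/(1-\nu)}\quad\text{for }\lambda\le1.
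\end{equation}

We write $\mu\in C^{1,\omega}$ if $\mu\in C^1(\R^n)$ and on each ball there is a constant $L$ such that $\|\nabla\mu(x)-\nabla\mu(x')\|\le L\omega(\|x-x'\|)$. On this ball we then have
\begin{equation}\label{eq:taylor}
|\mu(x')-\mu(x)-\langle\nabla\mu(x),x'-x\rangle|\le L\psi(\|x'-x\|).
\end{equation}
We shall need the Whitney--Glaeser extension theorem; see \cite{Gla58} and \cite[Chapter VI]{Ste70}.

\begin{proposition}\label{pro:1}
Let $S\subset\R^n$ be compact and let $F_0:S\to\R$ and $G:S\to\R^n$ satisfy
\begin{gather*}
\|G(x)-G(x')\|\le C\omega(\|x-x'\|),\\
|F_0(x')-F_0(x)-\langle G(x),x'-x\rangle|\le C\psi(\|x-x'\|)
\end{gather*}
for some $C$ and all $x,x'\in S$. Then there is a compactly supported function $F\in C^{1,\omega}$ with $F=F_0$ and $\nabla F=G$ on $S$.
\end{proposition}

\section{The Basic Method and Its Convergence}\label{sc:3}

The direction mapping in \cite{Kon} satisfies the following condition.

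\medskip
{\bf (A3)} {\em The mapping $y:D\to D$ is continuous, its fixed point set is $D^0$, and $f^{\uparrow}(x;y(x)-x)\le-\tau\|y(x)-x\|^2$ on $D$ for some $\tau>0$.}
\medskip

We use a weaker one.

\medskip
{\bf (A3$'$)} {\em The mapping $Y$ assigns a nonempty set $Y(x)\subseteq D$ to each $x\in D$, has a closed graph, and is bounded on bounded sets. There is a number $\bar\beta\ge0$ such that}
\begin{equation}\label{eq:desc}
f^{\uparrow}(x;y-x)<-\bar\beta\|y-x\|^2\qquad\forall x\in D\setminus D^0,\ \forall y\in Y(x).
\end{equation}

Condition (A3) implies (A3$'$) with $Y(x)=\{y(x)\}$ and any $\bar\beta\in[0,\tau)$. The conditional gradient mapping of a smooth function on a compact convex set also satisfies (A3$'$), with $\bar\beta=0$. Note that, by \eqref{eq:desc}, $x\in Y(x)$ implies $x\in D^0$.

\medskip
\noindent{\bf Method (SBM).}

{\em Step 0:} Take $x^0\in D_\gamma$, numbers $\tau_l\in(0,1)$ with $\tau_l\to0$, numbers $\beta_l>0$ with $\limsup\beta_l\le\bar\beta$, and $\lambda_0\in(0,\tau_0]$. Put $k=l=0$ and $u^0=x^0$.

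{\em Step 1:} Select $y^k\in Y(x^k)$ and put $d^k=y^k-x^k$, $z^{k+1}=x^k+\lambda_kd^k$. Stop if $d^k=0$.

{\em Step 2 (success):} If
\begin{equation}\label{eq:test}
f(z^{k+1})\le f(x^k)-\beta_l\lambda_k\|d^k\|^2,
\end{equation}
put $x^{k+1}=z^{k+1}$, select $\lambda_{k+1}\in[\lambda_k,\tau_l]$ and pass to Step 4.

{\em Step 3 (failure):} Put $x^{k+1}=z^{k+1}$ if $f(z^{k+1})\le\gamma$, and $x^{k+1}=u^k$ otherwise (a \emph{restart}). Select $\lambda_{k+1}\in(0,\min\{\lambda_k,\tau_{l+1}\}]$ and increase $l$ by one.

{\em Step 4:} Put $u^{k+1}=x^{k+1}$ if $f(x^{k+1})<f(u^k)$, and $u^{k+1}=u^k$ otherwise. Increase $k$ by one and return to Step 1.
\medskip

Under (A3), the choice $\beta_l\equiv\beta<\tau$ gives the method of \cite{Kon}. A choice $\beta_l\to0$ is always admissible and requires no information about the problem.

Termination yields a stationary point, so we consider infinite sequences only. Let $l(k)$ be the value of $l$ at the beginning of iteration $k$. Different failures have different values of $l(k)$, and
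\[
x^k\in D_\gamma,\qquad \lambda_k\le\tau_{l(k)},\qquad f(x^{k+1})\le f(z^{k+1}),\qquad f(u^k)=\min_{i\le k}f(x^i).
\]
We denote by $\Omega$ the set of limit points of $\{x^k\}$ and put $f_-=\liminf f(x^k)$, $f_+=\limsup f(x^k)$.

\begin{lemma}\label{lm:1}
Let (A1) and (A3$\,'$) hold, let the number of failures be infinite, and let $\bar x\in D\setminus D^0$. Then there are numbers $r,\delta>0$ and $k_0$ such that, for $k\ge k_0$:

(a) if $x^k\in B(\bar x,r)$, then iteration $k$ is a success and
\[
f(x^{k+1})\le f(x^k)-\delta\|x^{k+1}-x^k\|;
\]

(b) if $x^k\in B(\bar x,r/2)$, then $f(x^m)\le f(x^k)-\delta r/2$ for some $m>k$.
\end{lemma}
{\bf Proof.} We have $l(k)\to\infty$ and $\lambda_k\to0$. If (a) is false, then for each $j\ge1$ there is an index $k=k_j\ge j$ such that $\|x^k-\bar x\|\le1/j$ and
\[
\frac{f(x^k+\lambda_kd^k)-f(x^k)}{\lambda_k}>-\beta_{l(k)}\|d^k\|^2-\frac{\|d^k\|}{j}.
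\]
After passing to a subsequence, $y^{k_j}\to\bar y\in Y(\bar x)$. Now \eqref{eq:clarke} gives $f^{\uparrow}(\bar x;\bar y-\bar x)\ge-\bar\beta\|\bar y-\bar x\|^2$, which contradicts \eqref{eq:desc}.

Since failures continue to occur, (a) shows that there is a first index $m>k$ with $x^m\notin B(\bar x,r)$. Summing the inequality in (a) from $k$ to $m-1$ gives (b). \QED

\begin{theorem}\label{thm:1}
Let (A1), (A2) and (A3$\,'$) hold. Then:

(i) $f(\Omega\cap D^0)=[f_-,f_+]$, and $f_-<f(x)<f_+$ for each $x\in\Omega\setminus D^0$. In particular, convergence of $\{f(x^k)\}$ implies $\Omega\subseteq D^0$.

(ii) If $\sum\tau_l<\infty$, then $\{f(x^k)\}$ converges and $\Omega\subseteq D^0$.

(iii) The same is true for an arbitrary majorant sequence if the set $f(D^0\cap D_\gamma)$ has empty interior.
\end{theorem}
{\bf Proof.} All the points $x^k,y^k,z^{k+1}$ lie in a compact convex set $Z\subseteq D$. We split the proof of (i) into two cases.

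\textit{Case 1: The number of failures is finite.}
For large $k$ the index $l$ is constant, $\lambda_k$ does not decrease, and \eqref{eq:test} holds. Hence $\{f(x^k)\}$ converges and $d^k\to0$. As the graph of $Y$ is closed, each $\bar x\in\Omega$ satisfies $\bar x\in Y(\bar x)$. Thus $\Omega\subseteq D^0$, and (i) follows.

\textit{Case 2: The number of failures is infinite.}
Then $\|z^{k+1}-x^k\|\to0$. Take $\bar x\in\Omega\setminus D^0$ and the numbers $r,\delta$ from Lemma \ref{lm:1}. Part (b) of the lemma gives $f_-\le f(\bar x)-\delta r/2$.

Next, suppose that a restart at iteration $k\ge k_0$ lands in $B(\bar x,r/2)$. Then $x^{k+1}=u^k$, and part (b) gives $f(u^m)\le f(u^k)-\delta r/2$ for some $m>k$. Since $\{f(u^k)\}$ converges, there are only finitely many such restarts.

Let $k$ run over a subsequence with $x^k\to\bar x$, and let $j=j(k)$ be the last index before $k$ with $x^j\notin B(\bar x,r/2)$. All late failures occur outside this ball, so $j$ exists for large $k$ and tends to infinity. Hence iteration $j$ is eventually not a restart, and $\|x^{j+1}-\bar x\|\to r/2$. Part (a) gives
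\[
f(x^{j+1})\ge f(x^k)+\delta\|x^{j+1}-x^k\|.
\]
In the limit we obtain $f_+\ge f(\bar x)+\delta r/2$. This proves the strict inequalities in (i).

The values $f_-$ and $f_+$ are attained on $\Omega$, and therefore on $\Omega\cap D^0$. Let $f_-<c<f_+$. There are infinitely many $k$ with $f(x^k)\le c<f(x^{k+1})$. These iterations are failures but not restarts. Any limit point $\bar x$ of the corresponding points $x^k$ thus satisfies $f(\bar x)=c$, and $\bar x\in D^0$ by Lemma \ref{lm:1}(a). Since $f(\Omega)\subseteq[f_-,f_+]$, assertion (i) is proved.

Under the condition in (iii), assertion (i) forces $f_-=f_+$, which proves (iii). To prove (ii), let $L_0$ be a Lipschitz constant of $f$ on $Z$. Then
\begin{equation}\label{eq:quasi}
f(x^{k+1})\le f(x^k)+\varepsilon_k,
\end{equation}
where $\varepsilon_k=0$ at successes and $\varepsilon_k=L_0\,{\rm diam}(Z)\,\tau_{l(k)}$ at failures. Each $\tau_l$ occurs here at most once, so $\sum\varepsilon_k<\infty$. The sequence $f(x^k)+\sum_{i\ge k}\varepsilon_i$ is non-increasing and bounded below. Hence $\{f(x^k)\}$ converges, and (i) applies. \QED

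Theorem \ref{thm:1} contains both assertions of the main theorem of \cite{Kon}. Indeed, (i) gives $\Omega\cap D^0\ne\emptyset$, and (iii) applies if $D^0=D^*$. Conditions of the type used in (iii) are classical for methods with vanishing steps; see \cite{Nur72,BHS05}.

The choice $\beta_l\to0$ is useful for the strongly monotone variational inequalities in \cite[Section 5]{Kon}. It is shown there that the gap function satisfies (A1)--(A3) with $D^0=D^*=\{x^*\}$, where $\tau$ is the strong monotonicity constant. Theorem \ref{thm:1}(iii) now gives $x^k\to x^*$ without any estimate of this constant.

A small change of the restart test makes both summability and coercivity unnecessary.

\begin{theorem}\label{thm:2}
Let (A1) and (A3$\,'$) hold. Start (SBM) from any $x^0\in D$ and replace $\gamma$ in Step 3 with $f(u^k)+\delta_l$, where $0\le\delta_l\to0$. Then each limit point $\bar x$ of $\{x^k\}$ belongs to $D^0$ and satisfies $\lim f(x^k)=f(\bar x)$.
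\end{theorem}
{\bf Proof.} If the number of failures is finite, then $f(x^k)$ eventually decreases to $f(\bar x)$, and we argue as in Case 1 above. Otherwise, let $j=j(k)$ be the last failure before $k$. Then $j\to\infty$ and
\[
f(u^k)\le f(x^k)\le f(x^{j+1})\le f(u^j)+\delta_{l(j)}.
\]
Thus $\{f(x^k)\}$ has the same limit as the monotone sequence $\{f(u^k)\}$, and this limit is $f(\bar x)$. The proof of Lemma \ref{lm:1} does not use the restart test, and its part (b) excludes $\bar x\notin D^0$. \QED

In the rest of the paper we use the original restart test with the fixed level $\gamma$.

\section{Application to Smooth and Composite Problems}\label{sc:4}

Smoothness allows more slowly decreasing majorants. We take the following class of problems.

\medskip
{\bf (A1$'$)} {\em $D$ is a nonempty closed convex set and $f=\mu+\eta$, where $\mu\in C^1(\R^n)$ and $\eta:\R^n\to\R$ is convex.}
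\medskip

For a fixed $\alpha>0$, let
\[
y_\alpha(x)=\arg\min_{y\in D}\{\langle\nabla\mu(x),y\rangle+\eta(y)+0.5\alpha\|y-x\|^2\}.
\]
This mapping is continuous because proximal mappings are non-expansive. The optimality condition of the subproblem shows that its fixed point set is $D^0$ and that $d=y_\alpha(x)-x$ satisfies
\begin{equation}\label{eq:prox}
f^{\uparrow}(x;d)\le\langle\nabla\mu(x),d\rangle+\eta(x+d)-\eta(x)\le-\alpha\|d\|^2\qquad\forall x\in D.
\end{equation}
So (A3) holds with $\tau=\alpha$. We write (GPMS) for (SBM) with this mapping and $\beta_l\equiv\beta\in(0,\alpha)$. For $\eta=0$ it is the gradient projection method of \cite{Kon}.

\begin{theorem}\label{thm:3}
Let (A1$\,'$) and (A2) hold, let $\mu\in C^{1,\omega}$, and let
\begin{equation}\label{eq:S}
\sum_{l=0}^\infty E(c\tau_l)<\infty\qquad\text{for each }c>0.
\end{equation}
Then, in (GPMS), $\{f(x^k)\}$ converges and $\Omega\subseteq D^0$.
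\end{theorem}
{\bf Proof.} Put $r_k=\lambda_k\|d^k\|$. From \eqref{eq:taylor} on a ball containing $Z$, the convexity of $\eta$, and \eqref{eq:prox} we obtain
\[
f(z^{k+1})-f(x^k)\le-\alpha r_k^2/\lambda_k+L\psi(r_k).
\]
At a failure the left-hand side exceeds $-\beta r_k^2/\lambda_k$. Hence $r_k\le c\lambda_k\omega(r_k)$ with $c=L/(\alpha-\beta)$, and $r_k\le h(c\tau_{l(k)})$ by \eqref{eq:h}. Therefore \eqref{eq:quasi} holds with $\varepsilon_k=LE(c\tau_{l(k)})$ at failures and $\varepsilon_k=0$ at successes. These numbers are summable, and we conclude as in Theorem \ref{thm:1}(ii). \QED

In the H\"older case, a similar estimate of the unsuccessful iterations appears in \cite[Lemma 2.2]{YI25} for the auto-conditioned method.

We next adapt the usual {\L}ojasiewicz argument (see \cite{AMA05}) to obtain convergence of the whole sequence without any modulus for the gradient.

\begin{theorem}\label{thm:4}
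Let $D=\R^n$, $f=\mu\in C^1(\R^n)$, let (A2) hold, and let $\theta\in[1/2,1)$. Suppose that each $\bar x\in D^0\cap D_\gamma$ has a neighborhood where $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|$ for some $C$. If $\sum\tau_l^{1-\theta}<\infty$, then the sequence generated by (GPMS) has finite length and converges to a stationary point.
\end{theorem}
{\bf Proof.} By Theorem \ref{thm:1}(ii), $f(x^k)\to\bar f$ and $\Omega\subseteq D^0$. Suppose that there are infinitely many restarts. At these iterations $f(z^{k+1})>\gamma\ge f(x^k)$, so $\bar f=\gamma$; moreover, $f(u^k)=f(x^{k+1})\to\gamma$. Since $f(u^k)\le\gamma$ is non-increasing, we get $u^k\equiv x^0$. Then $x^0\in\Omega\subseteq D^0$, and the method would have stopped at once. Thus $x^{k+1}=z^{k+1}$ for large $k$.

Put $a_k=f(x^k)-\bar f$ and $\Delta_k=\beta\lambda_k\|d^k\|^2$. Then $a_{k+1}\le a_k-\Delta_k+\varepsilon_k$, where $\varepsilon_k=0$ at successes and $\varepsilon_k=C_1\tau_{l(k)}$ at failures, for a suitable constant $C_1$. Cover $\Omega$ by finitely many of the given neighborhoods of its points. Since $d^k=-\alpha^{-1}\nabla f(x^k)$ is bounded and $2\theta\ge1$, for large $k$ we have
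\[
(|a_k|+\Delta_k)^\theta\le|a_k|^\theta+\Delta_k^\theta\le C_2\|d^k\|.
\]
The function $\Phi(a)={\rm sign}(a)|a|^{1-\theta}$ is increasing, and $\Phi(a+\varepsilon)\le\Phi(a)+2\varepsilon^{1-\theta}$ for $\varepsilon\ge0$. Hence
\begin{align*}
\Phi(a_k)-\Phi(a_{k+1})+2\varepsilon_k^{1-\theta}
&\ge\Phi(a_k)-\Phi(a_k-\Delta_k)\\
&\ge\frac{(1-\theta)\Delta_k}{(|a_k|+\Delta_k)^\theta}
\ge\frac{(1-\theta)\beta}{C_2}\|x^{k+1}-x^k\|.
\end{align*}
Summation over $k$ completes the proof. \QED

Each semi-algebraic $C^1$ function satisfies the above inequality near each stationary point with some $\theta<1$; see \cite{BDL07}. By compactness, one $\theta$ serves for all of $D^0\cap D_\gamma$. So, with geometric majorants, the whole sequence converges for every such function satisfying (A2).

\section{Necessity of the Summability Conditions}\label{sc:5}

The counterexamples do not rely on the freedom in selecting $\lambda_k$. We always take the largest admissible value:
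\begin{equation}\label{eq:rule}
\lambda_0=\tau_0,\qquad
\lambda_{k+1}=\begin{cases}\tau_{l(k)}&\text{after a success},\\
\min\{\lambda_k,\tau_{l(k)+1}\}&\text{after a failure}.\end{cases}
\end{equation}
For geometric majorants this is the rule tested in \cite{Kon}. We impose the following condition on the dimension and the modulus.

\medskip
{\bf (A4)} {\em Either $n\ge3$, or $n=2$ and $\omega(r)/r^\nu$ is non-increasing for some $\nu\in(0,1)$.}
\medskip

Put $s=2$ in the first case and $s=1+\nu$ in the second. Then $1<s<n$ and
\begin{equation}\label{eq:scale}
A\psi(r)\le\psi(Ar)\le A^s\psi(r)\qquad\text{for }A\ge1.
\end{equation}
Below, $C$ denotes constants that may change from line to line but do not depend on the points, scales or indices involved.

The iterates will descend along a segment and then climb back along an arc of stationary points on which the function increases. Such arcs go back to Whitney \cite{Whi35}. The idea of closing the arc into a loop and correcting the function near the iterates is taken from \cite{RZ20}. Our arc is a lattice variant of the snowflake curves in \cite{Roh01}. The additional task here is to keep a prescribed modulus, to use a prescribed majorant sequence, and to produce the required outcome of every descent test.

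\begin{lemma}\label{lm:2}
Let (A4) hold. There exist an arc $\Gamma:[0,1]\to\R^n$ from $0$ to $e_1$, with image $K$, and a number $\kappa\in(0,1/2)$ such that:

(a) $C^{-1}|t-t'|\le\psi(\|\Gamma(t)-\Gamma(t')\|)\le C|t-t'|$;

(b) the second coordinate of $\Gamma$ satisfies $\Gamma_2(t)\ge0$ and $\min\{t,1-t\}\le C\psi(\Gamma_2(t))$;

(c) for all $t\in[0,1]$ and $r\in(0,1]$, the ball $B(\Gamma(t),r)$ contains a closed ball of radius $2\kappa r$ that lies in $\{x_2>0\}\setminus K$.
\end{lemma}
{\bf Proof.} Let $M$ be a large multiple of $10$. There is a simple path $W$ from $0$ to $e_1$ in the lattice $M^{-1}\mathbb Z^n$ that has $N\ge M^s$ edges and lies in the union of the segment $[0,e_1]$ and the cube $\{\|x-e_1/2\|_\infty\le1/10\}$. Indeed, follow the segment to the left face of the cube and move within this face to a corner. Then visit all lattice points of the cube strictly between its left and right faces, layer by layer. Finally, move within the right face to its center and follow the segment again. The number of edges has order $M^n$, and $s<n$.

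We define paths $W_j$ in $M^{-j}\mathbb Z^n$ with $P_j$ edges, and put $A_j=P_j\psi(M^{-j})$. The path $W_0$ has the vertices $0,e_2,e_1+e_2,e_1$. If $A_j\ge A_0$, we obtain $W_{j+1}$ by dividing each edge of $W_j$ into $M$ equal parts. Otherwise we replace each edge with a similar lattice copy of $W$. The small cube about the midpoint of an edge meets neither the other edges nor their cubes, so all the paths are simple. By \eqref{eq:scale}, the ratio $A_{j+1}/A_j$ lies in $[M^{1-s},1]$ in the first case and in $[1,N]$ in the second. Consequently,
\begin{equation}\label{eq:P}
M^{1-s}A_0\le P_j\psi(M^{-j})\le NA_0,\qquad MP_j\le P_{j+1}\le NP_j.
\end{equation}

Parametrize $W_j$ on $[0,1]$ with constant speed, so that each edge corresponds to an interval of length $1/P_j$. The replacement of an edge uses the same interval and stays within $M^{-j}/10$ of the edge in the maximum norm. Hence the parametrizations converge uniformly to a mapping $\Gamma$. On the interval of an edge of $W_j$, this mapping stays within $M^{-j}/5$ of that edge in the maximum norm.

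If $|t-t'|\le1/P_j$, the parameters belong to equal or adjacent edges, so $\|\Gamma(t)-\Gamma(t')\|_\infty\le3M^{-j}$. If $|t-t'|>2/P_j$, they belong to edges without a common vertex. Such edges are at distance at least $M^{-j}$, so $\|\Gamma(t)-\Gamma(t')\|_\infty\ge3M^{-j}/5$. Take the largest admissible $j$ in the first estimate and the smallest one in the second. Then \eqref{eq:scale} and \eqref{eq:P} give (a); for $|t-t'|>1/3$ the upper bound follows from the boundedness of $K$.

By induction, all vertices of $W_j$ except $0$ and $e_1$ satisfy $x_2\ge M^{-j}$. Indeed, this property places all the small cubes of $W_j$ in $\{x_2>0\}$, and so it passes to $W_{j+1}$. Hence $\Gamma_2(t)\ge4M^{-j}/5$ whenever $\min\{t,1-t\}\ge1/P_j$. The smallest such $j$ gives (b).

For (c), take the smallest $j$ with $\sqrt nM^{-j}\le r$. The point $\Gamma(t)$ lies in a closed cell of $M^{-j}\mathbb Z^n$ contained in $\{x_2\ge0\}$, and this cell lies in $B(\Gamma(t),r)$. Its center is at distance at least $M^{-j}/2$ from each lattice edge in the maximum norm, and thus at distance at least $3M^{-j}/10$ from $K$. The ball of radius $M^{-j}/4$ about the center therefore lies in $\{x_2>0\}\setminus K$. We can take $\kappa=1/(8\sqrt nM)$. \QED

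By (a) and \eqref{eq:scale}, there is a number $c_0\in(0,1)$ such that
\begin{equation}\label{eq:arc}
\begin{aligned}
|t-t'|\ge\psi(r)&\ \Longrightarrow\ \|\Gamma(t)-\Gamma(t')\|\ge c_0r,\\
|t-t'|\le\psi(r)&\ \Longrightarrow\ \|\Gamma(t)-\Gamma(t')\|\le r/c_0.
\end{aligned}
\end{equation}
Given $\beta\in(0,1)$, put $a=(1-\beta)/6$ and $\varphi(\xi)=a(3\xi^2-2\xi^3)$. Then $\varphi'(\xi)=(1-\beta)\xi(1-\xi)$ and $|\varphi''|\le1-\beta$ on $[0,1]$. Hence, for $\xi,\lambda\in(0,1)$, the number $\xi^+=\xi-\lambda\varphi'(\xi)$ satisfies
\begin{equation}\label{eq:phi}
0<\xi^+<\xi,\qquad \varphi(\xi^+)\le\varphi(\xi)-\beta\lambda\varphi'(\xi)^2.
\end{equation}

\begin{lemma}\label{lm:3}
Let (A4) hold and let $T=\{\xi e_1-\zeta e_2:\ \xi,\zeta\in[0,1]\}$. There is a compactly supported function $F\in C^{1,\omega}$ such that
\begin{gather*}
F(\Gamma(t))=at,\quad\nabla F(\Gamma(t))=0\qquad\text{for }t\in[0,1],\\
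F(x)=\varphi(x_1),\quad\nabla F(x)=\varphi'(x_1)e_1\qquad\text{for }x\in T.
\end{gather*}
\end{lemma}
{\bf Proof.} We apply Proposition \ref{pro:1} on $K\cup T$. The data agree on $K\cap T=\{0,e_1\}$. For two points of $K$ the required inequalities follow from Lemma \ref{lm:2}(a). For two points of $T$ they hold because $\varphi'$ is Lipschitz on $[0,1]$ and $r\le C\omega(r)$ for bounded $r$.

Let $x=\Gamma(t)$, $x'\in T$ and $r=\|x-x'\|$. Put $w=0$ if $t\le1/2$ and $w=e_1$ otherwise. Lemma \ref{lm:2}(a),(b) and \eqref{eq:scale} give $\|x-w\|\le Cx_2\le Cr$, hence also $\|x'-w\|\le Cr$. The prescribed gradient at $w$ is zero. By the two cases already treated, the prescribed gradients at $x$ and $x'$ have norms at most $C\omega(r)$, and the prescribed values differ from the value at $w$ by at most $C\psi(r)$. This gives the inequalities for the pair $x,x'$ in both orders. \QED

\begin{theorem}\label{thm:5}
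Let (A4) hold, let $0<\beta<\alpha$, and let a sequence $\tau_l\in(0,1)$ with $\tau_l\to0$ violate \eqref{eq:S}. Then there exist a coercive function $f\in C^{1,\omega}$ and a point $x^0$ with the following property. For all large $\gamma$, (GPMS) with $D=\R^n$, $\eta=0$ and rule \eqref{eq:rule} makes no restarts, $\{f(x^k)\}$ does not converge, and $\Omega$ contains an open segment of non-stationary points.
\end{theorem}
{\bf Proof.} If $f$ is an example for the parameters $(1,\beta/\alpha)$, then $\alpha f$ is an example for $(\alpha,\beta)$. So let $\alpha=1$. Replacing $\omega$ with $c\omega$ preserves $C^{1,\omega}$ and (A4), and replaces $E(\lambda)$ with $cE(c\lambda)$. So we may assume that $\sum E(\tau_l)=\infty$. Since $\tau_l\to0$, it follows that $h(\lambda)>0$ for all $\lambda>0$ and that
\begin{equation}\label{eq:div}
\lim_{r\searrow0}\frac{\omega(r)}r=\infty,\qquad
\sum_l\psi(\min\{h(\tau_l),\varepsilon\})=\infty\quad\text{for each }\varepsilon>0.
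\end{equation}
Put $Q=2/\kappa$, $c_1=c_0\kappa/4$ and $\Sigma=K\cup[0,e_1]$.

We first prescribe distinct points $x^k$, values $v_k$ and step-sizes $\lambda_k$, and set $g^k=(x^k-x^{k+1})/\lambda_k$. Each iteration will be either a success, with $v_{k+1}\le v_k-\beta\lambda_k\|g^k\|^2$, or a failure, with $v_{k+1}\ge v_k$. The step-sizes will follow \eqref{eq:rule}. Some indices will be \emph{marked} and will receive a ball $B_k=B(x^k,\rho_k)$. Afterwards we change $F$ inside these balls so that $f(x^k)=v_k$ and $\nabla f(x^k)=g^k$ for all $k$.

The sequence consists of finite cycles. A cycle starts with a value $l=p$ of the counter and two numbers $\xi,\varepsilon\in(0,1)$. In the first cycle $p=0$ and $\xi=\varepsilon=1/2$.

\smallskip
\textit{Part 1: The descent.}
Starting from $\xi$, iterate $\xi_{k+1}=\xi_k-\lambda_k\varphi'(\xi_k)$. The first step uses the current step-size and all later steps use $\tau_p$. If this is continued indefinitely, then $\xi_k\to0$ and
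\[
\frac{\xi_{k-1}-\xi_k}{\xi_{k-1}}\to(1-\beta)\tau_p>0.
\]
By the first relation in \eqref{eq:div}, we can therefore stop, after at least one step, at an index $b$ such that $\zeta=\xi_{b-1}-\xi_b$ satisfies
\begin{equation}\label{eq:stop}
\zeta\le\varepsilon,\qquad \xi_{b-1}\le\tau_p\omega(\zeta),\qquad \xi_{b-1}^2\le\psi(\zeta).
\end{equation}
For the indices $k\le b$ of this cycle put $x^k=\xi_ke_1-\zeta e_2$. Put $v_k=\varphi(\xi_k)$ for $k<b$ and $v_b=0$. For $k<b$ we have $v_k=F(x^k)$ and $g^k=\nabla F(x^k)$, and these iterations are successes by \eqref{eq:phi}. Among these indices we mark only $b$, with $\rho_b=\zeta/2$.

\smallskip
\textit{Part 2: The ascent.}
Put $H_p=\zeta$ and $H_l=\min\{h(\tau_l),\varepsilon\}$ for $l>p$. By \eqref{eq:stop} and \eqref{eq:h} we also have $H_p\le h(\tau_p)$. Define
\[
t_{p+1}=0,\qquad t_{l+1}=t_l+\psi(H_l)\quad(l>p),
\]
and let $q>p$ be the first index with $t_{q+1}\ge1$. It exists by \eqref{eq:div}.

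For each $l=p+1,\dots,q$ we append a \emph{block} of $m_l+1$ consecutive marked indices $k$. They receive the increasing scales
\[
r_k=c_1H_lQ^{-m_l},\ \dots,\ c_1H_lQ^{-1},\ c_1H_l,
\]
where $m_l\ge1$ is so large that the first scale is at most $H_{l-1}$. Let $x^k$ be the center of the ball given by Lemma \ref{lm:2}(c) for $t_l$ and $r_k$, and let $\rho_k=\kappa r_k$. At the first index of the block put $v_k=at_l$. Inside the block put
\[
v_{k+1}=v_k-\|x^{k+1}-x^k\|^2/\lambda_k.
\]

The next cycle starts after block $q$, with the counter $q+1$ and new numbers $\xi',\varepsilon'$. Since $t_q<1$, we can take $\xi'\in(1-H_q,1)$ with $\varphi(\xi')\ge at_q$. The finitely many points and balls constructed so far are disjoint from $\Sigma$, because they lie in $\{x_2<0\}$ or in $\{x_2>0\}\setminus K$. We take $0<\varepsilon'\le\min\{H_q,\varepsilon/2\}$ such that their distance from $\Sigma$ exceeds $2\varepsilon'$.

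The iterations inside a block are successes since $\beta<1$. Iteration $b$ and the iterations leaving a block do not decrease the value, so they are failures. Thus the counter equals $l$ in block $l$. Rule \eqref{eq:rule} gives $\lambda_k=\min\{\tau_{l-1},\tau_l\}$ at the first index of this block and $\lambda_k=\tau_l$ at the others. By the choice of the scales, $r_k\le h(\lambda_k)$ in both cases, that is,
\begin{equation}\label{eq:rk}
r_k/\lambda_k\le\omega(r_k).
\end{equation}

\smallskip
\textit{Part 3: The balls are pairwise disjoint and contain no unmarked iterates.}
All points and balls of a cycle lie within $2\varepsilon$ of $\Sigma$, so they do not meet those of earlier cycles. Within a cycle, the descent points and $B_b$ lie in $\{x_2<0\}$, while the balls of the blocks lie in $\{x_2>0\}$. The unmarked descent points are at distance at least $\zeta$ from $x^b$.

Suppose that $z\in B_k\cap B_{k'}$, where $k<k'$ belong to blocks $l\le l'$ of one cycle. By Lemma \ref{lm:2}(c),
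\[
\kappa r_{k'}\le{\rm dist}(z,K)\le r_k.
\]
If $l=l'$, this contradicts $r_{k'}\ge Qr_k$. If $l<l'$, it gives
\[
\|\Gamma(t_l)-\Gamma(t_{l'})\|\le r_k+r_{k'}\le2r_k/\kappa\le c_0H_l/2.
\]
This contradicts \eqref{eq:arc}, since $t_{l'}-t_l\ge\psi(H_l)$. In particular, all the points $x^k$ are distinct and $g^k\ne0$.

\smallskip
\textit{Part 4: Size of the corrections.}
We claim that, with $C$ independent of the cycle, each marked index satisfies
\begin{equation}\label{eq:jet}
\|g^k\|+\|\nabla F(x^k)\|\le C\omega(\rho_k),\qquad |v_k-F(x^k)|\le C\psi(\rho_k).
\end{equation}
For $k=b$ we have $\|x^b\|\le\xi_b+\zeta=\xi_{b-1}$ and $\|x^{b+1}\|\le H_p\le\xi_{b-1}$. Hence \eqref{eq:stop} gives
\[
\|g^b\|\le2\omega(\zeta),\qquad \|\nabla F(x^b)\|\le\xi_b\le\omega(\zeta),\qquad 0\le F(x^b)\le\xi_b^2\le\psi(\zeta).
\]
As $\zeta=2\rho_b$, this yields \eqref{eq:jet}.

Let $k$ belong to block $l$. If it is not the last index of the block, then $\|x^{k+1}-x^k\|\le(1+Q)r_k$. If it is the last one, then $r_k=c_1H_l$ and $x^{k+1}$ lies within $2H_l$ of $\Gamma(\min\{t_{l+1},1\})$. By \eqref{eq:arc}, the latter point lies within $H_l/c_0$ of $\Gamma(t_l)$. So $\|x^{k+1}-x^k\|\le Cr_k$ in both cases, and \eqref{eq:rk} gives
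\[
\|g^k\|\le C\omega(r_k),\qquad \|x^{k+1}-x^k\|^2/\lambda_k\le C\psi(r_k).
\]
Summing the second estimate over the earlier indices of the block and using \eqref{eq:scale}, we obtain
\[
|v_k-at_l|\le C\sum_{i\ge1}\psi(Q^{-i}r_k)\le C\psi(r_k).
\]
Moreover, $\|x^k-\Gamma(t_l)\|\le r_k$. So Lemma \ref{lm:3} and \eqref{eq:taylor} give $\|\nabla F(x^k)\|\le C\omega(r_k)$ and $|F(x^k)-at_l|\le C\psi(r_k)$. As $\rho_k=\kappa r_k$, this proves \eqref{eq:jet}.

\smallskip
\textit{Part 5: The function.}
Take a $C^\infty$ function $\chi$ that equals one near the origin and is supported in the open unit ball. For marked $k$ put
\[
w_k(x)=\chi\Big(\frac{x-x^k}{\rho_k}\Big)\big[v_k-F(x^k)+\langle g^k-\nabla F(x^k),x-x^k\rangle\big].
\]
By \eqref{eq:jet} we have $|w_k|\le C\psi(\rho_k)$, $\|\nabla w_k\|\le C\omega(\rho_k)$ and $\|\nabla^2w_k\|\le C\omega(\rho_k)/\rho_k$. Since $\omega$ is concave and non-decreasing,
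\[
\|\nabla w_k(x)-\nabla w_k(x')\|\le C\omega(\rho_k)\min\{1,\|x-x'\|/\rho_k\}\le C\omega(\|x-x'\|).
\]
The supports are disjoint and $\rho_k\to0$, so the series $\sum w_k$ converges uniformly together with its gradient. At most two terms contribute at any pair of points, hence its sum belongs to $C^{1,\omega}$. Choose $R$ such that $B(0,R)$ contains $\Sigma$ and all the points $x^k$, and put
\[
f(x)=F(x)+\sum_kw_k(x)+\big(\max\{0,\|x\|^2-R^2\}\big)^2.
\]
This function is coercive and belongs to $C^{1,\omega}$. By Parts 1 and 3, $f(x^k)=v_k\le a$ and $\nabla f(x^k)=g^k$ for all $k$. By induction, for any $\gamma>a$ the method generates exactly the sequence $\{x^k\}$, without restarts.

Along the cycles we have $\xi\to1$, $\xi_b\to0$, $\zeta\to0$ and $\tau_p\to0$. The descent steps have length at most $\tau_p$, so $[0,e_1]\subseteq\Omega$. On this segment $f$ and $\nabla f$ coincide with $F$ and $\nabla F$. Thus $f_-\le0<a\le f_+$, and $\nabla f(\xi e_1)=\varphi'(\xi)e_1\ne0$ for $0<\xi<1$. \QED

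We can now state the exact criteria.

\begin{theorem}\label{thm:6}
Let $n\ge2$ and let $\tau_l\in(0,1)$, $\tau_l\to0$. Then:

(i) The inclusion $\Omega\subseteq D^0$ holds for all runs of (SBM) under (A1), (A2) and (A3$\,'$) if and only if $\sum\tau_l<\infty$. The criterion is the same under (A1)--(A3) with $\beta_l\equiv\beta<\tau$, and even for (GPMS) with rule \eqref{eq:rule} on coercive $C^1$ functions without constraints.

(ii) Let (A4) hold. The inclusion $\Omega\subseteq D^0$ holds for all runs of (GPMS) under (A1$\,'$) and (A2) with $\mu\in C^{1,\omega}$ if and only if \eqref{eq:S} holds. For locally $\nu$-H\"older gradients, $0<\nu<1$, the criterion is $\sum\tau_l^{(1+\nu)/(1-\nu)}<\infty$.

Both assertions remain true if the inclusion $\Omega\subseteq D^0$ is replaced with convergence of $\{f(x^k)\}$.
\end{theorem}
{\bf Proof.} Assertion (ii) follows from Theorems \ref{thm:3} and \ref{thm:5} and from \eqref{eq:holder}. Sufficiency in (i) is Theorem \ref{thm:1}(ii).

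Let $\sum\tau_l=\infty$. For $j\ge1$ choose $N_j$ with $\sum_{l\le N_j}\tau_l\ge j4^j$, and put
\[
\sigma_j=2^{-j}\min_{l\le N_j}\tau_l,\qquad
\omega(r)=\sum_{j\ge1}2^{-j}\min\Big\{1,\sqrt{r/\sigma_j}\Big\}.
\]
This is a modulus and $\omega(r)/\sqrt r$ is non-increasing, so (A4) holds. For $l\le N_j$, the number $r=2^{-j}\tau_l$ satisfies $\omega(r)\ge2^{-j}$, hence $r\le h(\tau_l)$ by \eqref{eq:h}. It follows that $E(\tau_l)\ge\psi(r)\ge4^{-j}\tau_l$. Thus $\sum E(\tau_l)\ge j$ for every $j$, and Theorem \ref{thm:5} supplies the required example. \QED

For instance, the majorants $\tau_l=(l+2)^{-p}$ suit all admissible problems exactly when $p>1$, and all problems with $\nu$-H\"older gradients exactly when $p>(1-\nu)/(1+\nu)$. For the modulus equal to $r\ln(e/r)$ on $(0,1]$ and to $1$ afterwards, we have $E(\lambda)=\lambda^{-1}e^{2-2/\lambda}$ for $\lambda\le1$. The criterion for $n\ge3$ then becomes $\sum e^{-c/\tau_l}<\infty$ for all $c>0$.

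Smooth counterexamples cannot exist for $n=1$. In that case $f(D^0)$ has measure zero by Sard's theorem, and Theorem \ref{thm:1}(iii) applies.

\section{Conclusions}

We found the majorant sequences for which the adaptive step-size rule of \cite{Kon} has only stationary limit points. For general locally Lipschitz problems these are exactly the summable sequences, so the simplest geometric implementation needs no additional assumption. For smooth and composite problems the exact condition is determined by the modulus of continuity of the gradient. We also showed that the descent constant need not be known, and that a restart level which follows the best value removes the summability and coercivity conditions. Two questions are not settled here: whether \eqref{eq:S} is necessary in the plane for nearly Lipschitz moduli, and whether the exponent in Theorem \ref{thm:4} is sharp.

\end{document}
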